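# How Many Compositions Does a Shuffled Circular Convolution Survive?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed convolution kernels encode a structure by composing Gaussian vectors of $\mathbb R^d$ with the shuffled circular convolution. Its two permutations were introduced to record order. We show that they also increase exponentially the number of compositions that the vectors survive.

Without shuffling, norms collapse after $O(\log d)$ compositions. With almost any fixed pair of shuffles, expressions without repeated symbols remain nearly orthonormal up to size $\Theta(d)$, whatever their shapes. For prime $d$, the explicit shuffles $j\mapsto 1/j$ and $j\mapsto 1/(j+1)$ do the same.

We also determine how much shuffling is needed. Suppose that a fraction $\rho$ of the coordinates stays in place and the rest are permuted at random. Then the norm of a sequence survives $d^{\min(1,\beta-1)+o(1)}$ compositions, where $\beta>1$ solves $\Gamma(1+\beta)\rho^{2\beta}=1$. The exponent reaches $1$ exactly when the shuffled fraction reaches $1-2^{-1/4}\approx 15.9\%$.

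## 1. Introduction

Trees and sequences come in all sizes, whereas a linear learning machine reads vectors of one fixed length. Distributed representations bridge this gap by giving each symbol a random vector in $\mathbb R^d$ and composing these vectors, two at a time, with a bilinear product. Each composition adds some error. *How many symbols can be composed before the errors take over* is therefore a basic question about any such product.

The products in use fall into three families: (1) *coordinatewise products*, (2) *freshly randomized products* and (3) *shuffled products*. The first contains circular convolution (Plate, 1995; Pham & Pagh, 2013), which is coordinatewise in the Fourier basis. The second draws an independent random product for each node of a fixed tree (Ahle et al., 2020). The third, due to Zanzotto and Dell'Arciprete (2012, n.d.), uses one operation at every node:

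$$\mathbf u\odot\mathbf v=\Phi_1\mathbf u*\Phi_2\mathbf v .$$

Here $*$ is circular convolution and $\Phi_1,\Phi_2$ are fixed permutation matrices. With this operation, the recursions that define convolution kernels (Haussler, 1999) can be run directly on small vectors.

The three families are not equally well understood. For $n$ symbols, the guarantees for the first need a dimension exponential in $n$. Those for the second need a dimension linear in $n$, but rely on independence between nodes. For the third, Zanzotto and Dell'Arciprete observed experimentally that near orthonormality lasts for a number $m$ of compositions that grows with $d$. They give no rate, and they ask of the shuffles only that they be non-circulant.

In this paper we ask *how $m$ depends on the shuffles*. We give two answers.

First, we identify a deterministic *mixing* condition on the pair of shuffles. Under it, any two expressions $s,t$ with at most $n$ symbols, neither of which repeats a symbol, have vectors that satisfy

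$$\mathbb E\,\big|\langle\Upsilon(s),\Upsilon(t)\rangle-\delta(s,t)\big|\le C\,(n/d)^{1/4}$$

(Theorem 1). The two expressions may have different shapes and may share all their symbols. It follows that $m=\Theta(d)$, which no shuffle can exceed. Almost all pairs are mixing, and so is an explicit pair built from modular inversion. Thus one deterministic product, computable in time $O(d\log d)$, attains the linear rate of the second family. By contrast, some non-circulant shuffles give only $m=O(\log d)$, and every shuffle does so if symbols may repeat freely.

Second, we interpolate between plain and shuffled convolution by permuting only some of the coordinates. For sequences, we find the exact exponent of the length at which the norm collapses (Theorem 2). It varies continuously with the shuffled fraction and saturates at $1-2^{-1/4}$.

Section 2 establishes the upper limits on $m$ and then proves Theorem 1. Section 3 constructs mixing shuffles. Section 4 treats partial shuffles. Section 5 compares the results with earlier work and states what remains open.

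## 2. The Analysis: Capacity of the Shuffled Circular Convolution

We proceed in two steps. Section 2.1 moves the problem to the Fourier domain and shows what shuffling cannot achieve. Section 2.2 controls fourth moments by structural induction and derives near orthonormality from them.

Throughout, $d$ is sufficiently large, and $c,C$ are positive constants that may change from line to line. They are absolute, except in Section 4, where they may depend on the parameters fixed there.

### 2.1 Preliminaries and First Limits

#### 2.1.1 Expressions and Capacity

An *expression* is a symbol from an infinite alphabet or an ordered pair $s\cdot t$ of expressions. Its *size* is its number of symbol occurrences. It is *repetition-free* if no symbol occurs in it twice.

Coordinates are indexed by $\mathbb Z_d$. The shuffles are permutations $\pi_1,\pi_2$ of $\mathbb Z_d$, and $\Phi_i\mathbf e_j=\mathbf e_{\pi_i(j)}$. Symbols $a$ receive independent vectors $\Upsilon(a)\sim\mathcal N(0,\frac1d\mathbb I_d)$, and

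$$\Upsilon(s\cdot t)=\Upsilon(s)\odot\Upsilon(t).$$

Outside Section 3, the shuffles are fixed and all probabilities refer to the symbol vectors. We write $\delta$ for the Kronecker delta.

**Definition 1** *Fix $\varepsilon,\theta\in(0,1)$. The capacity $m$ of $(\pi_1,\pi_2)$ is the largest $n$ such that*

$$\mathbb P\big(|\langle\Upsilon(s),\Upsilon(t)\rangle-\delta(s,t)|\le\varepsilon\big)\ge1-\theta$$

*for all repetition-free expressions $s,t$ of size at most $n$.*

#### 2.1.2 Shuffles in the Fourier Domain

Let $\omega$ be a primitive $d$-th root of unity, and put $\hat{\mathbf u}(k)=\sum_ju_j\omega^{-jk}$. Let $\mathcal F=\mathbb Z_d\setminus\{0\}$ and $N=d-1$. A permutation $\pi$ leaves $\hat{\mathbf u}(0)$ unchanged. It acts on the other frequencies by the unitary matrix

$$U(\pi)_{kl}=\frac1d\sum_j\omega^{lj-k\pi(j)},\qquad k,l\in\mathcal F,$$

whose entries satisfy $U_{-k,-l}=\overline{U_{kl}}$. Put $U_i=U(\pi_i)$.

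Let $y(t)\in\mathbb C^{\mathcal F}$ be the Fourier transform of $\Upsilon(t)$ with the zero frequency removed. With $\circ$ denoting the entrywise product,

$$y(s\cdot t)=U_1y(s)\circ U_2y(t). \tag{1}$$

All these vectors lie in the real Euclidean space $V=\{y:y(-k)=\overline{y(k)}\}$, which has dimension $N$. For a symbol $a$, the vector $y(a)$ is standard Gaussian in $V$.

**Lemma 1** *For repetition-free $s$ and $t$, we have $\mathbb E\,y(t)y(t)^*=\mathbb I$, $\ \mathbb E\|\Upsilon(t)\|^2=1$, and*

$$\mathbb E\,\big|\langle\Upsilon(s),\Upsilon(t)\rangle-y(t)^*y(s)/N\big|\le2/d .$$

**Proof:** For independent vectors $u$ and $v$,

$$\mathbb E\,(u\circ v)(u\circ v)^*=\mathbb E\,uu^*\circ\mathbb E\,vv^*. \tag{2}$$

The first claim follows from (1) by induction. The zero-frequency coefficient of $\Upsilon(t)$ is a product of independent standard Gaussians, so its mean square is $1$. The other two claims follow from Parseval's identity and Cauchy–Schwarz. □

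Removing the zero frequency is essential. On its own it contributes $3^n/d^2$ to $\mathbb E\|\Upsilon(t)\|^4$. A direct variance computation could therefore never certify more than $O(\log d)$ compositions.

#### 2.1.3 What Shuffling Cannot Do

**Proposition 1** *Let $t$ have size $n$.*

1. *If $t$ is repetition-free, then $\mathbb E\|\Upsilon(t)\|\le e^{-n/(5d)}$. Hence $m=O(d)$ for all shuffles.*
2. *If moreover both shuffles are affine maps of $\mathbb Z_d$, then $\mathbb E\|\Upsilon(t)\|\le\sqrt d\,(0.9)^n$. Hence $m=O(\log d)$ for these shuffles.*
3. *If $t$ consists of $n$ copies of one symbol, then $\mathbb P(\|\Upsilon(t)\|^2\ge2^n/d)>1/7$ for all shuffles.*

**Proof:** (1) The lengths of the symbol vectors are independent of their directions. So $\Upsilon(t)$ is the product of the $n$ lengths and an independent vector whose mean squared norm is $1$. Each length has mean $1-\frac1{4d}+O(d^{-2})\le e^{-1/(5d)}$.

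(2) An affine shuffle permutes the Fourier coefficients and multiplies them by phases. Up to a phase, each coefficient of $\Upsilon(t)$ is then a product of $n$ independent standard Gaussians, real or complex. Each factor has mean modulus below $0.9$. Now use $\|\mathbf u\|\le d^{-1/2}\sum_k|\hat{\mathbf u}(k)|$. In both (1) and (2), Markov's inequality gives the bound on $m$.

(3) The zero-frequency coefficient is $g^n$, with $g$ standard Gaussian. Hence $\|\Upsilon(t)\|^2\ge g^{2n}/d$, and $\mathbb P(g^2\ge2)>1/7$. □

Part 2 covers plain convolution and also some non-circulant shuffles. Part 3 explains why Definition 1 restricts repetitions.

### 2.2 From Fourth Moments to Near Orthonormality

Entrywise multiplication concentrates energy on a few frequencies, and a good shuffle spreads it out again. We show that this happens at every node, even though the same two shuffles are reused.

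#### 2.2.1 Mixing Shuffles

Let $P(\pi)_{kl}=|U(\pi)_{kl}|^2$ and $P_i=P(\pi_i)$. These matrices are doubly stochastic. Let $J$ be the all-ones matrix.

**Definition 2** *Let $\mu$ be the largest modulus of an entry of $U_1$, $U_2$ or $U_2U_1^*$. Let $\lambda=\max_i\|P_i-J/N\|_{\rm op}$. The pair $(\pi_1,\pi_2)$ is mixing if*

$$\mu\le d^{-3/7}\qquad\text{and}\qquad\lambda\le1/3 .$$

In the rest of Section 2 the pair is mixing. We put $L=N\mu^2$, so that $1\le L\le d^{1/7}$.

We work with tensors indexed by $(k_1,k_2,k_3,k_4)\in\mathcal F^4$ and with their entrywise norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$. Let $\Pi_1,\Pi_2,\Pi_3$ be the indicators of the sets

$$\{k_1+k_2=k_3+k_4=0\},\quad\{k_1+k_3=k_2+k_4=0\},\quad\{k_1+k_4=k_2+k_3=0\}.$$

Each set has $N^2$ points. Any two meet in $N$ points, and all three meet in at most one. Put

$$\Pi=\Pi_1+\Pi_2+\Pi_3,\qquad\Delta=\sum_{i<j}\Pi_i\circ\Pi_j,\qquad\Sigma(X)=\sum_{k,l}X(k,-k,l,-l).$$

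Then $\Pi\circ\Pi=\Pi+2\Delta$ and $\Sigma(\Pi)=N^2+2N$.

Let $U$ be $U_1$ or $U_2$, let $P$ be the corresponding stochastic matrix, and put $\mathcal U=U^{\otimes4}$. The map $\mathcal U$ is unitary and fixes each $\Pi_i$, so it preserves $\Sigma$.

**Lemma 2** *The map $\mathcal U$ has the following properties.*

1. *$\|\mathcal UX\|_\infty\le\mu^4\|X\|_1$ for every $X$, and $\|\mathcal U\Delta\|_\infty\le3\mu^2$.*
2. *If $X=\Pi_i\circ X$ and the entries of $X$ sum to zero, then $\|\Pi_i\circ\mathcal UX\|_2\le\lambda\|X\|_2$.*
3. *If $X=\Pi_j\circ X$ and $i\ne j$, then $\|\Pi_i\circ\mathcal UX\|_2\le\mu\|X\|_2$.*

**Proof:** (1) The first bound is immediate. An entry of $\mathcal U(\Pi_i\circ\Pi_j)$ has the form $\sum_l\prod_{r=1}^4U_{k_r,\pm l}$. Bound two factors by $\mu$ and apply Cauchy–Schwarz to the other two.

For (2) and (3), we may permute the four indices and assume $i=1$, $j=2$.

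(2) View $X$ as the matrix with entries $X(k,-k,l,-l)$. The map is then $X\mapsto PXP^{T}$. On the orthogonal complement of the all-ones matrix, $P\otimes P$ has norm at most $\lambda$.

(3) Write $X_{ll'}=X(l,l',-l,-l')$. Apply $U$ to the first two indices and restrict to $k_1+k_2=0$. The squared norm of the result is

$$\sum_{l,l'}|X_{ll'}|^2\sum_k|U_{kl}|^2|U_{-k,l'}|^2\le\mu^2\|X\|_2^2 .$$

Applying $U$ to the last two indices and restricting again does not increase the norm. □

#### 2.2.2 The Fourth-Moment Tensor

For repetition-free $t$, let $T(t)=\mathbb E\,y(t)^{\otimes4}$. This tensor is symmetric, and $\Sigma(T(t))=\mathbb E\|y(t)\|^4$. Define a scalar $w(t)>0$ and a symmetric tensor $R(t)$ by

$$T(t)=w(t)\big(\Pi+R(t)\big),\qquad\Sigma(R(t))=0 .$$

The next lemma shows that all the accumulated error goes into the scalar $w(t)$. The tensor $R(t)$ obeys bounds that do not depend on $t$.

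**Lemma 3** *Let $t$ be repetition-free of size $n$. For $U\in\{U_1,U_2\}$, the tensor $A=\mathcal UR(t)$ satisfies*

$$\|A\|_2\le7\sqrt N,\qquad\max_i\|\Pi_i\circ A\|_2\le100L,\qquad\|A\|_\infty\le700L^3/N. \tag{3}$$

*Moreover, uniformly in $t$,*

$$\frac{\mathbb E\|y(t)\|^4}{N^2}=\exp\Big((1+o(1))\frac{4n-2}{d}\Big). \tag{4}$$

**Proof:** We use structural induction.

**Basic step** For a symbol, Wick's formula gives $T=\Pi$. So $w=1$ and $R=0$.

**Induction step** Let $t=t_1\cdot t_2$, and put $A=U_1^{\otimes4}R(t_1)$ and $B=U_2^{\otimes4}R(t_2)$. By (1) and independence,

$$T(t)=w(t_1)w(t_2)(\Pi+X),\qquad X=2\Delta+\Pi\circ(A+B)+A\circ B. \tag{5}$$

The inductive hypothesis gives the following bounds.

| Term | $\ell^1$ norm at most | $\ell^2$ norm at most |
|---|---|---|
| $2\Delta$ | $6N$ | $6\sqrt N$ |
| $\Pi\circ(A+B)$ | $600LN$ | $600L$ |
| $A\circ B$ | $49N$ | $4900L^3/\sqrt N=o(1)$ |

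We next compute $\Sigma(X)$. The first term gives $4N+O(1)$. Since $\Sigma(A+B)=0$, the second gives a sum of $2N$ entries of $A+B$, which is $O(L^3)$. The third gives at most $\|\Pi_1\circ A\|_2\|\Pi_1\circ B\|_2=O(L^2)$ in modulus. Hence

$$z:=\frac{w(t)}{w(t_1)w(t_2)}=1+\frac{\Sigma(X)}{N^2+2N}=1+\frac4N+O\Big(\frac{L^3}{N^2}\Big). \tag{6}$$

In particular $1\le z\le1+5/N$. We have

$$R(t)=z^{-1}\big(X-(z-1)\Pi\big).$$

The tensor $(z-1)\Pi$ is fixed by $\mathcal U$. Its $\ell^2$ norm is at most $15$, and its entries are at most $15/N$.

We can now verify (3) for $\mathcal UR(t)$. By unitarity,

$$\|\mathcal UR(t)\|_2\le6\sqrt N+600L+o(1)+15\le7\sqrt N .$$

By symmetry, each tensor $\Pi_j\circ(A+B)$ has zero sum, and its norm is at most $200L$. The three parts of Lemma 2 therefore give

$$\|\Pi_i\circ\mathcal UR(t)\|_2\le6N\mu^2+(\lambda+2\mu)\,200L+o(1)+15\le100L .$$

Finally, $\|X\|_1\le655LN$, so

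$$\|\mathcal UR(t)\|_\infty\le(L/N)^2\cdot655LN+15/N\le700L^3/N .$$

This completes the induction. Since $\mathbb E\|y(t)\|^4=(N^2+2N)\,w(t)$, multiplying (6) over the $n-1$ compositions gives (4). □

#### 2.2.3 Quadratic Forms and Contexts

To compare two different expressions, we need two consequences of Lemma 3.

**Lemma 4** *Let $t$ be repetition-free of size at most $n\le d$, and let $M$ be Hermitian. Then*

$$\operatorname{Var}\big(y(t)^*My(t)\big)\le C\|M\|_F^2+C\,\frac{n+L^3}N\Big(\sum_k|M_{kk}|\Big)^2 .$$

**Proof:** The mean is $\operatorname{tr}M$, and the second moment is

$$\sum_{k_1,\dots,k_4}T(t)(k_1,k_2,k_3,k_4)\,M_{-k_1,k_2}M_{-k_3,k_4}.$$

By (5), $T(t)=w'(\Pi+X)$ with $1\le w'\le1+Cn/N$. For a symbol, take $w'=1$ and $X=0$. The terms of $\Pi+X$ contribute as follows.

- $\Pi_1$ contributes $(\operatorname{tr}M)^2$.
- $\Pi_1\circ(A+B)$ contributes at most $CL^3N^{-1}(\sum_k|M_{kk}|)^2$, by (3).
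- $A\circ B$ contributes at most $\|A\circ B\|_2\|M\|_F^2\le\|M\|_F^2$.
- Every other term has bounded entries and is supported within $\Pi_2$ or $\Pi_3$. As a matrix with rows $(k_1,k_2)$ and columns $(k_3,k_4)$, it has at most one nonzero entry in each row and column. It contributes at most $C\|M\|_F^2$.

Multiplying by $w'$ and subtracting $(\operatorname{tr}M)^2$ proves the claim. □

If $u$ is a subexpression of a repetition-free $t$, then (1) gives $y(t)=Hy(u)$. The matrix $H$ depends only on the symbols outside $u$. We call it the *context* of $u$ in $t$.

**Lemma 5** *If $t$ has size at most $n\le d$, every context $H$ in $t$ satisfies*

$$\mathbb E\|H\|_F^2=N,\qquad\mathbb E\|H\|_F^4\le CN^2,\qquad\mathbb E\|HH^*\|_F^2\le CnN .$$

**Proof:** Replace $u$ by a new symbol $a$. By Lemma 1 and (4), the variable $\|Hy(a)\|^2$ has mean $N$ and variance at most $CnN$. The matrix $H$ preserves $V$, and $y(a)$ is standard Gaussian in $V$. Given $H$, the variable therefore has mean $\|H\|_F^2$ and variance $2\|HH^*\|_F^2$. The laws of total expectation and total variance give the three claims. □

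#### 2.2.4 Near Orthonormality and Kernel Approximation

We can now prove the first main result.

**Theorem 1** *Let $(\pi_1,\pi_2)$ be mixing. For all repetition-free expressions $s,t$ of size at most $n$,*

$$\mathbb E\,\big|\langle\Upsilon(s),\Upsilon(t)\rangle-\delta(s,t)\big|\le C\,(n/d)^{1/4}.$$

*Consequently $m=\Theta(d)$ for every fixed $\varepsilon$ and $\theta$.*

**Proof:** The left side is at most $2$, so assume $n\le d$. By Lemma 1, it suffices to treat the real variable $f=y(t)^*y(s)/N$.

**Case 1: $s=t$.** Equation (4) gives $\mathbb E(f-1)^2\le Cn/d$.

**Case 2: some symbol occurs in only one of the expressions.** Say it occurs in $s$, with context $H$. Averaging first over this symbol, and then using Cauchy–Schwarz, Lemma 5 and (4), we get

$$\mathbb Ef^2=\frac{\mathbb E\,y(t)^*HH^*y(t)}{N^2}\le\frac{\mathbb E\,\|HH^*\|_F\|y(t)\|^2}{N^2}\le C\sqrt{n/d}.$$

**Case 3: $s\ne t$ have the same symbols.** Choose a smallest subexpression $u$ of $s$ that is not a subexpression of $t$. One exists, because $s$ itself is not a subexpression of $t$. Then $u=u_1\cdot u_2$, where $u_1$ and $u_2$ are disjoint subexpressions of $t$. Let $f_0$ be the conditional mean of $f$ given the symbols outside $u$. We bound $f-f_0$ and $f_0$ separately.

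*The fluctuation.* Let $H_s$ and $H_t$ be the contexts of $u_1$ in $s$ and in $t$. Then $f=y(u_1)^*My(u_1)/N$, where $M$ is the Hermitian part of $H_t^*H_s$. We have

$$\|M\|_F^2\le\|H_sH_s^*\|_F\|H_tH_t^*\|_F,\qquad\sum_k|M_{kk}|\le\|H_s\|_F\|H_t\|_F .$$

By Lemmas 4 and 5, the variance of $f$ with respect to $y(u_1)$ has expectation at most $C(n+L^3)/N$. The same holds for $y(u_2)$. The variance of a function of two independent variables is at most the sum of these two expected variances. Therefore

$$\mathbb E(f-f_0)^2\le C(n+L^3)/N\le C\sqrt{n/d}. \tag{7}$$

*The conditional mean.* Put $\xi=U_1y(u_1)$ and $\zeta=U_2y(u_2)$. Then $y(s)=H(\xi\circ\zeta)$, where $H$ is the context of $u$ in $s$. Likewise $y(t)=\Psi(\xi,\zeta)$, where $\Psi$ is bilinear and depends only on the symbols outside $u$. The vectors $\xi,\zeta$ are independent, each with second-moment matrix $\mathbb I$. Hence

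$$f_0=\frac1N\sum_k\Psi(\mathbf e_k,\mathbf e_k)^*H\mathbf e_k. \tag{8}$$

The vector $\Psi(\mathbf e_k,\mathbf e_k)$ is obtained by evaluating $t$ with $U_1^*\mathbf e_k$ in place of $y(u_1)$ and $U_2^*\mathbf e_k$ in place of $y(u_2)$. Follow the first of these up to the node of $t$ where the two meet. On the way it passes through matrices $U_{i_1},\dots,U_{i_h}$, with $h\ge1$. Between consecutive matrices, it is multiplied entrywise by an independent vector with second-moment matrix $\mathbb I$.

By (2), each such multiplication keeps the diagonal of the second-moment matrix and deletes the other entries. On arrival, the diagonal is thus the probability vector

$$p=P_{i_h}\cdots P_{i_2}\,p^0,\qquad p^0_l=|(U_{i_1}U_1^*)_{lk}|^2 .$$

Its entries are at most $\mu^2$ unless $h=1$ and $i_1=1$. The exception occurs only when $u_1$ is the left child of the meeting node.

In the same way, $u_2$ yields a probability vector $q$. Its entries are at most $\mu^2$ unless $u_2$ is the right child of that node. The two exceptions cannot both occur, because $u_1\cdot u_2$ is not a subexpression of $t$.

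The two branches are independent, and the steps above the meeting node preserve the mean squared norm. Hence

$$\mathbb E\|\Psi(\mathbf e_k,\mathbf e_k)\|^2=\sum_lp_lq_l\le\mu^2 .$$

Since $\mathbb E\|H\|_F^2=N$, Cauchy–Schwarz in (8) gives $\mathbb E|f_0|\le\mu\le d^{-1/4}$. Together with (7), this settles Case 3.

Markov's inequality now gives $m\ge\lfloor c(\varepsilon\theta)^4d\rfloor$. Proposition 1 gives $m=O(d)$. □

A convolution kernel on discrete sets is a dot product $\langle x,x'\rangle$ of finitely supported weight vectors indexed by substructures. When distinct substructures are written as distinct expressions, the distributed structure is $D(x)=\sum_tx_t\Upsilon(t)$.

**Corollary 1** *Let $(\pi_1,\pi_2)$ be mixing. Let $x,x'$ be supported on repetition-free expressions of size at most $n$. Then*

$$\mathbb E\,\big|\langle D(x),D(x')\rangle-\langle x,x'\rangle\big|\le C(n/d)^{1/4}\,\|x\|_1\|x'\|_1 .$$

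*Suppose in addition that all these expressions have one shape, whose positions take symbols from pairwise disjoint alphabets. Then the left side is also at most $C\sqrt{n/d}\,\|x\|_2\|x'\|_2$.*

**Proof:** The first claim follows from Theorem 1 and the triangle inequality.

For the second, polarization reduces us to $x=x'$ with $\|x\|_2=1$. Distinct expressions now have distinct sets of symbols, so their vectors are uncorrelated. Thus $y(x)=\sum_tx_ty(t)$ has mean squared norm $N$, and the zero frequency again contributes an expected error of at most $2/d$. We may assume $n\le d$.

Fix one position and write $x=\sum_a\alpha_ax^a$. Here $x^a$ is a unit vector whose expressions have $a$ at that position, and $\sum_a\alpha_a^2=1$. Given the other alphabets, the vectors $y(x^a)$ are independent centered Gaussians with covariances $S_a$. So $y(x)$ is Gaussian with covariance $\sum_a\alpha_a^2S_a$.

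The norm of a centered Gaussian vector with covariance $S$ has fourth moment $(\operatorname{tr}S)^2+2\|S\|_F^2$, which is convex in $S$. Hence

$$\mathbb E\|y(x)\|^4\le\max_a\mathbb E\|y(x^a)\|^4 .$$

Repeating this at every position leaves a single expression, to which (4) applies. □

The first bound has the form of the kernel approximation theorem of Zanzotto and Dell'Arciprete (n.d.), with near orthonormality now proved and with no union bound over pairs of substructures.

The second bound covers the polynomial kernel of degree $n$ and the length-$n$ subsequence kernel (Lodhi et al., 2002), provided that each position has its own table of symbol vectors. The input strings may then repeat letters freely. Dimension $d=O(n/\varepsilon^2)$ gives normalized error $\varepsilon$ with probability at least $9/10$.

## 3. Realizing Mixing Shuffles

We give two constructions, one explicit and one random. Both use the *difference table* of a permutation,

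$$\nu(a,b)=\#\{j:\pi(j+a)-\pi(j)=b\},\qquad a,b\in\mathcal F .$$

The next lemma is the link between differential and linear cryptanalysis of Chabaud and Vaudenay (1994), written for $\mathbb Z_d$.

**Lemma 6** *The norm $\|P(\pi)-J/N\|_{\rm op}$ is the second largest singular value of $\nu/d$.*

**Proof:** Extend the definitions of $P$ and $\nu$ to all of $\mathbb Z_d$. Expanding the square gives

$$P_{kl}=d^{-2}\sum_{a,b}\nu(a,b)\,\omega^{la-kb}.$$

So the extended matrices $P$ and $\nu/d$ have the same singular values. Each is the direct sum of the scalar $1$ and the original matrix. Since $P$ is doubly stochastic, $\|P-J/N\|_{\rm op}$ is its second singular value. □

### 3.1 An Explicit Pair

**Proposition 2** *Let $d$ be prime, and put $\pi_1(j)=j^{-1}$ and $\pi_2(j)=(j+1)^{-1}$, with $0^{-1}=0$. Then*

$$\mu\le\frac{2\sqrt d+3}{d},\qquad\lambda\le\frac{\sqrt d+2}{d}.$$

*In particular, the pair is mixing for all large primes $d$.*

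**Proof:** Weil's bound (Weil, 1948) states that $|\sum_{j\ne0}\omega^{lj+kj^{-1}}|\le2\sqrt d$ for $k,l\ne0$. We have $U_2U_1^*=U(\pi_2\pi_1^{-1})$, and $\pi_2\pi_1^{-1}(j)=1-(j+1)^{-1}$ for $j\ne0,-1$. Thus $d$ times any entry of $U_1$, $U_2$ or $U_2U_1^*$ is a unimodular multiple of such a sum, up to an error of at most $3$. This bounds $\mu$.

The two shuffles have the same difference table, and the substitution $j\mapsto aj$ shows that $\nu(a,b)=\nu(1,ab)$. The singular values of $\nu$ are therefore

$$\Big|\sum_j\psi\big(\pi_1(j+1)-\pi_1(j)\big)\Big|,$$

where $\psi$ ranges over the multiplicative characters. For nontrivial $\psi$, the terms with $j\ne0,-1$ form the Jacobi sum $\sum_j\bar\psi(-j)\bar\psi(1+j)$, whose modulus is at most $\sqrt d$. The other two terms add at most $2$. Lemma 6 then bounds $\lambda$. □

### 3.2 Random Pairs

For $0\le\rho<1$, a *$\rho$-partial shuffle* fixes a uniformly chosen set of $\lfloor\rho d\rfloor$ coordinates and permutes the others uniformly. The case $\rho=0$ is a uniform permutation.

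**Lemma 7** *With probability $1-o(1)$, a $\rho$-partial shuffle $\pi$ satisfies*

$$\max_{k,l\in\mathcal F}|U(\pi)_{kl}-\rho\,\delta(k,l)|\le C\sqrt{\log d/d}. \tag{9}$$

**Proof:** Write $\pi=\sigma\tau\sigma^{-1}$, where $\sigma$ is uniform and $\tau$ is an independent uniform permutation of the last $d-\lfloor\rho d\rfloor$ coordinates. The mean permutation matrix commutes with all permutation matrices and has trace $\lfloor\rho d\rfloor+1$. Hence $\mathbb E\,U(\pi)=(\lfloor\rho d\rfloor/N)\,\mathbb I$.

Exchanging two values of $\sigma$ or of $\tau$ changes $\pi$ at no more than four points. It therefore changes $U(\pi)_{kl}$ by at most $8/d$. Expose the values one at a time and apply Azuma's inequality, as in Maurey (1979). A deviation $r$ has probability at most $4e^{-cdr^2}$, and a union bound finishes the proof. □

**Proposition 3** *Two independent uniform permutations form a mixing pair with probability $1-o(1)$.*

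**Proof:** Each of $\pi_1$, $\pi_2$ and $\pi_2\pi_1^{-1}$ is uniform, so Lemma 7 bounds $\mu$. By Lemma 6,

$$\operatorname{tr}\big((\nu\nu^T)^2\big)\ge d^4\big(1+\|P-J/N\|_{\rm op}^4\big).$$

By Markov's inequality, it suffices to show that this trace has mean at most $d^4+O(d^3)$.

The trace counts the tuples $(a,a',j_1,\dots,j_4)$, with $a,a'\ne0$, that satisfy

$$\pi(j_1+a)-\pi(j_1)=\pi(j_2+a')-\pi(j_2),$$

$$\pi(j_3+a)-\pi(j_3)=\pi(j_4+a')-\pi(j_4).$$

Each of the four differences involves a pair of points. Let $r$ be the number of connected components of the intersection graph of these four pairs. For given $a,a'$, there are $O(d^r)$ tuples with $r$ components.

If a point occurs exactly once in an equation, that equation determines its image. Given the images of the other points of the tuple, the equation then has probability at most $1/(d-7)$. We distinguish three cases.

- If $r=4$, the contribution is at most $N^2d^4/(d-7)^2=d^4+O(d^3)$.
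- If $a=\pm a'$, there are $O(d^3)$ tuples with $r\le2$. The $O(d^4)$ tuples with $r=3$ contain an isolated pair, so each has probability $O(1/d)$.
- If $a\ne\pm a'$, the two pairs in each equation are different, so each equation has probability $O(1/d)$. This handles $r\le2$. For $r=3$, one equation contains an isolated pair and has probability $O(1/d)$ even given the other. These $O(d^5)$ tuples each have probability $O(d^{-2})$.

The last two cases contribute $O(d^3)$, as required. □

## 4. How Much Shuffling Is Needed

Propositions 1 and 3 describe the two extremes, no shuffling and full shuffling. We now study the range between them for the sequences

$$s_n=a_n\cdot(a_{n-1}\cdot(\cdots a_1))$$

of distinct symbols. We first prove stability up to a certain length and then collapse beyond it.

In this section $d$ is odd and $\rho\in(0,1)$ is fixed. The shuffle $\pi_1$ is arbitrary. The shuffle $\pi_2$ is any permutation that satisfies (9), as almost every $\rho$-partial shuffle does. We write $U=U_2=\rho\mathbb I+W$, so the entries of $W$ are $O(\sqrt{\log d/d})$.

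By (1), the vectors $y_n=y(s_n)$ obey

$$y_n=g_n\circ x_{n-1},\qquad x_n=Uy_n, \tag{10}$$

where $x_0$ is the all-ones vector and the $g_n$ are independent standard Gaussians in $V$. Their coordinates in $\mathcal F_+=\{1,\dots,N/2\}$ are independent standard complex Gaussians. The process $Z_n=\|x_n\|^2/N$ is a martingale with $Z_0=1$, and $Z_n=\|y_n\|^2/N$ for $n\ge1$.

At each step, the energy that stays on one frequency is multiplied by about $Y=\rho^2|g|^2$, where $g$ is a standard complex Gaussian. Put

$$\varphi(b)=\mathbb E\,Y^b=\Gamma(1+b)\rho^{2b}.$$

This function is strictly log-convex and tends to infinity, with $\varphi(0)=1$ and $\varphi(1)<1$. So there is a unique $\beta>1$ with $\varphi(\beta)=1$. Moreover $\varphi<1$ on $(0,\beta)$, and $\varphi'(\beta)>0$.

### 4.1 Stability

**Lemma 8** *Fix $1<b<\min(2,\beta)$. If $n\,d^{1-b}(\log d)^b\to0$, then $\mathbb E|Z_n-1|^b\to0$.*

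**Proof:** Let $\tau_j=\max_k\|x_j(k)\|_{L^{2b}}$ and $\kappa=\varphi(b)^{1/(2b)}<1$. By independence, $\|\rho\,y_j(k)\|_{L^{2b}}\le\kappa\tau_{j-1}$.

Given the moduli of the coordinates of $y_j$, their phases on $\mathcal F_+$ are independent and uniform. Such phases $\vartheta_l$ satisfy

$$\mathbb E\Big|\sum_l\alpha_l\vartheta_l\Big|^4\le2\Big(\sum_l|\alpha_l|^2\Big)^2 .$$

Apply this to the parts of the sum $(Wy_j)(k)$ over $\mathcal F_+$ and over $-\mathcal F_+$. The conditional $L^4$ norm of the sum is then at most $C\sqrt{Z_j\log d}$. Since $2b\le4$, Minkowski's inequality gives

$$\tau_j\le\kappa\tau_{j-1}+C\sqrt{\|Z_j\|_{L^b}\log d}. \tag{11}$$

On the other hand,

$$Z_j-1=\frac2N\sum_{i=1}^{j}\sum_{k\in\mathcal F_+}\big(|g_i(k)|^2-1\big)\,|x_{i-1}(k)|^2$$

is a sum of $jN/2$ martingale differences. For such differences and $1\le b\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i X_i|^b\le2\sum_i\mathbb E|X_i|^b$. Hence

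$$\mathbb E|Z_j-1|^b\le Cj\,d^{1-b}\max_{i<j}\tau_i^{2b}. \tag{12}$$

Let $j\le n$, and suppose that $\|Z_i\|_{L^b}\le2$ for all $i<j$. Then (11) and $\tau_0=1$ give $\tau_i\le C\sqrt{\log d}$ for all $i<j$. By (12),

$$\mathbb E|Z_j-1|^b\le Cn\,d^{1-b}(\log d)^b=o(1).$$

In particular $\|Z_j\|_{L^b}\le2$, and induction on $j$ proves the lemma. □

### 4.2 Collapse

The norm is destroyed by rare bursts, in which one frequency draws unusually large multipliers for $O(\log d)$ consecutive steps. We must show that such bursts can occur from every state, and that interference from the other frequencies does not cancel them.

**Lemma 9** *Start the recursion (10) from any $x_0\in V$ with $\|x_0\|^2=N$. There is an $\ell\le C\log d$, depending on $x_0$, such that*

$$\mathbb P(Z_\ell\ge2)\ge d^{1-\beta-o(1)}.$$

*The $o(1)$ term is uniform in $x_0$.*

**Proof:** *Choosing the frequencies.* The coordinates with $|x_0(k)|^2\ge1/2$ carry at least half of the squared norm. Group them dyadically. This gives a level $r\in[1/2,N]$ and a set $S\subseteq\mathcal F_+$ such that $|x_0(k)|^2\ge r$ on $S$ and $|S|\ge cN/(r\log d)$. Put $Q=8N/r$. Then

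$$8\le Q\le16N,\qquad|S|\ge cQ/\log d .$$

*Finding large multipliers.* Let $\tilde{\mathbb P}$ be the law under which independent copies $Y_j$ of $Y$ are each reweighted by $Y_j^\beta$. It is a probability law because $\varphi(\beta)=1$. Under it, $\log Y_j$ has mean $h=\varphi'(\beta)>0$ and finite positive variance. Take $\ell=\lceil(\log Q)/h\rceil$. Then

$$\mathbb P\Big(\prod_{j\le\ell}Y_j\ge Q\Big)\ge e^{-\beta(h\ell+\sqrt\ell)}\;\tilde{\mathbb P}\Big(0\le\sum_{j\le\ell}\log Y_j-h\ell\le\sqrt\ell\Big).$$

The last probability is positive for every $\ell$. It has a positive limit by the central limit theorem, so it is bounded below. Since $\ell=O(\log d)$, the right side is at least $Q^{-\beta}d^{-o(1)}$.

Let $\mathcal E$ be the event that $\prod_{j\le\ell}\rho^2|g_j(k)|^2\ge Q$ for some $k\in S$. Different frequencies in $S$ are independent, so

$$\mathbb P(\mathcal E)\ge\tfrac12\min\big(1,\,|S|\,Q^{-\beta}d^{-o(1)}\big)\ge d^{1-\beta-o(1)} .$$

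*Ruling out cancellation.* Condition on all the moduli $|g_j(l)|$. Suppose that $\mathcal E$ holds, and fix a frequency $k$ that witnesses it. Let $\vartheta$ be an independent uniform phase. For every $j\le\ell$, multiply $g_j(k)$ by $\vartheta$ and $g_j(-k)$ by $\vartheta^{-1}$. This leaves the conditional law unchanged.

Expanding (10) writes $y_\ell(k)$ as a sum over paths of $\ell$ frequencies that end at $k$. It is now a Laurent polynomial in $\vartheta$, with exponents between $-\ell$ and $\ell$. Only the path that stays at $k$ contributes to $\vartheta^\ell$. That coefficient is

$$x_0(k)\,U_{kk}^{\ell-1}\prod_{j\le\ell}g_j(k).$$

By (9), we have $(|U_{kk}|/\rho)^{2\ell}\ge1/2$ for large $d$. Also $|U_{kk}|\le1$. So the coefficient has squared modulus at least $rQ/2=4N$.

Let $v$ be the mean of $|y_\ell(k)|^2$ over $\vartheta$. Parseval's identity gives $v\ge4N$. Cauchy–Schwarz gives $|y_\ell(k)|^2\le(2\ell+1)v$ for every $\vartheta$. Hence $|y_\ell(k)|^2\ge v/2\ge2N$ with probability at least $1/(4\ell+2)$. On this event $Z_\ell\ge2$. □

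The two lemmas give matching exponents.

**Theorem 2** *Fix $\rho\in(0,1)$ and $\eta>0$. Let $\beta>1$ solve $\Gamma(1+\beta)\rho^{2\beta}=1$, and put $\gamma=\min(1,\beta-1)$. Let $d\to\infty$ through odd integers, with $\pi_1$ arbitrary and $\pi_2$ satisfying (9). Then, in probability,*

$$\|\Upsilon(s_n)\|^2\longrightarrow\begin{cases}1&\text{if }n\le d^{\gamma-\eta},\\[2pt]0&\text{if }n\ge d^{\gamma+\eta}.\end{cases}$$

*Moreover, $\gamma=1$ if and only if $\rho\le2^{-1/4}$.*

**Proof:** By Lemma 1 we may consider $Z_n$. The first limit is Lemma 8, with $b$ chosen so that $b-1>\gamma-\eta$. If $\gamma=1$, the second limit is part 1 of Proposition 1.

Suppose that $\gamma=\beta-1<1$. From any starting vector as in Lemma 9, we have $\mathbb EZ_\ell=1$. Hence

$$\mathbb E\sqrt{Z_\ell}=1-\tfrac12\,\mathbb E\big(\sqrt{Z_\ell}-1\big)^2\le1-q,\qquad q=d^{1-\beta-o(1)} .$$

The process $\sqrt{Z_j}$ is a supermartingale. So the same bound holds at the time $\ell_*=\lceil C\log d\rceil$, which does not depend on the starting vector. The recursion is linear and Markov, and therefore

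$$\mathbb E\sqrt{Z_n}\le(1-q)^{\lfloor n/\ell_*\rfloor}.$$

This tends to zero when $n\ge d^{\beta-1+\eta}$.

Finally, $\beta\ge2$ is equivalent to $\varphi(2)=2\rho^4\le1$. □

| Shuffled fraction $1-\rho$ | 4.9% | 9.1% | 12.7% | 15.9% or more |
|---|---|---|---|---|
| Exponent $\gamma$ | $1/4$ | $1/2$ | $3/4$ | $1$ |

Table 1: The exponent of Theorem 2. The fractions are rounded.

Theorem 2 concerns norms only. By (2) and Wick's formula, the vectors of $a\cdot(b\cdot c)$ and $b\cdot(a\cdot c)$ have expected dot product

$$\frac1d\Big(1+\sum_k|U_{kk}|^2\Big)=\rho^2+o(1).$$

The two roles of the shuffle are thus distinct. Separating the orders of a sequence requires shuffling nearly all coordinates, while about a sixth of them suffices for the optimal stability exponent.

## 5. Discussion and Conclusions

The number of compositions that Zanzotto and Dell'Arciprete measured depends strongly on the shuffles. It is at most logarithmic for affine shuffles and linear for almost all pairs. For the norms of sequences, partial shuffles realize every exponent in between.

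Two families of earlier guarantees are closest to Theorem 1.

The *first family* keeps one fixed product. The variance bound for TensorSketch grows as $3^n/d$ (Avron, Nguyen, & Woodruff, 2014), and as $2^n/d$ with complex signs (Sharma, Khan, Pratap, & Kang, 2026). The bounds of Clarkson, Ubaru, and Yang (2023) for sums of $n$-fold bindings are also at least exponential in $n$. Symbol vectors with unit-modulus spectra keep single products normalized under plain convolution (Plate, 1995; Ganesan et al., 2021), but that product does not record order or shape.

The *second family* reaches a linear dependence on $n$ by drawing an independent map at each node. It includes recursive TensorSketch (Ahle et al., 2020; Khan, Pratap, & Sharma, 2026) and random tensor trains (Cazeaux, Dupuy, & Figueroa Justiniano, 2026; Camaño, Epperly, Meyer, & Tropp, 2026). The ratio $n/d$ also governs products of independent random matrices (Hanin & Nica, 2020). Corollary 1 matches the dimension $O(n/\varepsilon^2)$ of Ahle et al. at constant success probability, with dense Gaussian symbol vectors and no randomness in the product. To our knowledge, no such bound was known for an explicit product. Theorem 1 also compares different shapes and different orders of the same symbols, which sketches of a fixed tensor format do not address.

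Several of our tools have precedents. Ahle et al. (2020) use the zero frequency in their lower bound for TensorSketch. Camaño et al. (2026) work with fourth-moment tensors, and rank-one inputs appear as the worst case for Kronecker sketches in Meyer and Avron (2023). Modular inversion is a standard nonlinear permutation in cryptography (Nyberg, 1993). The spectrum of its difference table is used in characteristic two by Liu, Tessaro, and Vaikuntanathan (2021).

The equation $\mathbb E\,Y^\beta=1$ is that of Kesten (1973). Related condensation effects and time scales occur in models with positive weights (Bouchaud & Mézard, 2000; Schweinsberg, 2003). Here the frequencies interact through a fixed unitary matrix and can cancel, which is why the last step of Lemma 9 is needed.

The results have limits. They are asymptotic, and our constants do not certify the dimensions used in practice. Theorem 1 controls each pair of expressions separately and gives no exponential tail bound. We do not claim that its exponent $1/4$ is sharp. It also excludes repeated symbols, including a separator reused at every node; Proposition 1 shows that some restriction of this kind is necessary. For partial shuffles, Theorem 2 gives the exact exponent for sequences but only an upper bound for the worst tree shape. Determining the exponent for balanced trees remains open.

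## References

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P., & Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. In *Proceedings of SODA*. arXiv:1909.01410.

Avron, H., Nguyen, H., & Woodruff, D. P. (2014). Subspace embeddings for the polynomial kernel. In *NIPS*.

Bouchaud, J.-P., & Mézard, M. (2000). Wealth condensation in a simple model of economy. *Physica A*, *282*, 536–545.

Camaño, C., Epperly, E. N., Meyer, R. A., & Tropp, J. A. (2026). Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350.

Cazeaux, P., Dupuy, M.-S., & Figueroa Justiniano, R. (2026). Linear-scaling tensor train sketching. arXiv:2603.11009.

Chabaud, F., & Vaudenay, S. (1994). Links between differential and linear cryptanalysis. In *Proceedings of EUROCRYPT*.

Clarkson, K. L., Ubaru, S., & Yang, E. (2023). Capacity analysis of vector symbolic architectures. arXiv:2301.10352.

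Ganesan, A., Gao, H., Gandhi, S., Raff, E., Oates, T., Holt, J., & McLean, M. (2021). Learning with holographic reduced representations. In *NeurIPS*.

Hanin, B., & Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, *376*, 287–322.

Haussler, D. (1999). Convolution kernels on discrete structures. Tech. rep., University of California at Santa Cruz.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, *131*, 207–248.

Khan, M. A., Pratap, R., & Sharma, A. (2026). Accurate trace estimation with fewer random bits via recursive TensorSketch. arXiv:2609.18577.

Liu, T., Tessaro, S., & Vaikuntanathan, V. (2021). The $t$-wise independence of substitution-permutation networks. In *Proceedings of CRYPTO*.

Lodhi, H., Saunders, C., Shawe-Taylor, J., Cristianini, N., & Watkins, C. (2002). Text classification using string kernels. *Journal of Machine Learning Research*, *2*, 419–444.

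Maurey, B. (1979). Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences, Paris*, *288*, 679–681.

Meyer, R. A., & Avron, H. (2023). Hutchinson's estimator is bad at Kronecker-trace-estimation. arXiv:2309.04952.

Nyberg, K. (1993). Differentially uniform mappings for cryptography. In *Proceedings of EUROCRYPT*.

Pham, N., & Pagh, R. (2013). Fast and scalable polynomial kernels via explicit feature maps. In *Proceedings of KDD*.

Plate, T. A. (1995). Holographic reduced representations. *IEEE Transactions on Neural Networks*, *6*(3), 623–641.

Schweinsberg, J. (2003). Coalescent processes obtained from supercritical Galton–Watson processes. *Stochastic Processes and their Applications*, *106*, 107–139.

Sharma, A., Khan, M. A., Pratap, R., & Kang, K. (2026). Improving TensorSketch using complex random variables. arXiv:2608.10523.

von Bahr, B., & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, *36*, 299–303.

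Weil, A. (1948). On some exponential sums. *Proceedings of the National Academy of Sciences*, *34*, 204–207.

Zanzotto, F. M., & Dell'Arciprete, L. (2012). Distributed tree kernels. In *Proceedings of ICML*. arXiv:1206.4607.

Zanzotto, F. M., & Dell'Arciprete, L. (n.d.). Distributed convolution kernels on countable sets (working title). Manuscript, University of Rome "Tor Vergata".
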